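# The Price of Uniform Data Coverage: Learning the Behavior Policy for Nonlinear Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic nonlinear least-squares value iteration (Di et al., 2024) needs a behavior policy with *uniform coverage*: at every stage, each difference of two functions in the class has mean square at least $\kappa$ times its squared supremum norm. We ask whether an agent that knows only that such a policy exists can find one. Under the completeness assumption of that paper, it can. For classes of size $N$ and horizon $H$, our algorithm finds a policy with coverage $\kappa/2$ in $\tilde O(H\log N\log|\mathcal A|/\kappa^3)$ episodes, with no dependence on eluder dimension or density ratios. This is optimal up to logarithmic factors. With fewer than a small constant times $H\log N/\kappa^3$ episodes, no agent can guarantee coverage above $\kappa^{10}$ or suboptimality below $H/5$. The existence of a uniformly covering policy is therefore a new sufficient condition for online learning, and its minimax sample complexity at constant relative accuracy is $\tilde\Theta(H\log N/\kappa^3)$.

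## 1 Introduction

Guarantees for offline reinforcement learning (RL) start from an assumption on the policy that collected the data. For a nonlinear class $\mathcal F_h$, Di et al. (2024) proposed the condition

$$\mathbb E_\mu\big[(f-f')^2(s_h,a_h)\big]\ge\kappa\|f-f'\|_\infty^2\qquad\text{for all }h\text{ and all }f,f'\in\mathcal F_h. \tag{1}$$

It bounds their $D^2$-divergence at every state-action pair, including pairs that $\mu$ never visits. Their analysis takes $\mu$ as given. Yet whether a policy satisfies (1) depends on the unknown transitions, so someone must have learned enough about the environment to choose it.

Earlier results suggest that this could be intractable. In sparse linear MDPs, a well-conditioned policy makes learning easy when it is given, but its existence alone does not (Hao et al., 2021). Likewise, the existence of a distribution that covers all Bellman residuals does not suffice for online learning (Xie et al., 2023). Both conditions, like (1), measure coverage through a function class. This leads to our question:

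*If some policy has uniform coverage, can an agent find one, and how many episodes does that take?*

We answer both parts.

- **A covering policy can be learned.** We attain coverage $\kappa/2$ with $\tilde O(H\log N\log|\mathcal A|/\kappa^3)$ episodes. To our knowledge, no bound polynomial in $H$, $\log N$, $\log|\mathcal A|$ and $1/\kappa$ was known, either for finding such a policy or for finding a near-optimal one.
- **The cost is cubic in $1/\kappa$.** We prove a lower bound of $\Omega(H\log N/\kappa^3)$, which applies even to agents content with far weaker coverage. It also applies to learning a policy of constant relative accuracy. That task takes only $\tilde O(H\log N/\kappa^2)$ episodes when $\mu$ is given.

**Notation:** $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. We write $[x]_{[a,b]}$ for truncation to $[a,b]$. The notation $\tilde O$ hides factors polylogarithmic in $H$, $1/\kappa$, $1/\delta$ and $\log N$. The notation $\tilde\Theta$ also hides $\log|\mathcal A|$.

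## 2 Related Work

**Online RL with general function approximation.** Wang et al. (2020) and Agarwal et al. (2023) use the same type of completeness as we do, and their bounds are polynomial in an eluder dimension. Guarantees for low-rank MDPs with unknown features (Agarwal et al., 2020) and for sparse linear MDPs (Golowich et al., 2024) are polynomial in $|\mathcal A|$. Both quantities can be superpolynomial in our parameters (Remark 5.4).

**Coverage as a structural condition.** Xie et al. (2023) introduced the idea of asking whether the mere existence of good offline data helps an online agent. They proved that it does when coverage means bounded density ratios for all policies, a property called coverability. Liu et al. (2023) and Amortila et al. (2024) study relaxations of it. Condition (1) does not bound state-action density ratios. The closest negative result is that of Hao et al. (2021), which we compare with ours in Remark 5.5.

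**Experiment design.** Wagenmaker et al. (2022) and Wagenmaker and Jamieson (2022) learn well-conditioned designs in linear MDPs. Pacchiano et al. (2023) treat nonlinear contextual bandits, with dependence on the eluder dimension or on $|\mathcal A|$. Al-Marjani et al. (2023) formulate tabular coverage as a game against a weighting adversary. Our outer loop is such a game, solved by multiplicative weights (Freund and Schapire, 1999). Our contributions are the planner that answers the adversary at the optimal statistical cost, and the lower bound.

## 3 Preliminaries

We consider an episodic MDP with horizon $H$, a measurable state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and a fixed initial distribution. The transitions $\mathbb P_h$ and the deterministic rewards $r_h\in[0,1]$ are unknown. Write $z=(s,a)$ and $\mathcal T_hV=r_h+\mathbb P_hV$, and let $\mathrm{Var}_hV=\mathbb P_hV^2-(\mathbb P_hV)^2$.

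A policy may be a mixture whose component is drawn at the start of the episode. For any reward sequence $R$, put $\mathrm{val}(\pi,R)=\mathbb E_\pi\sum_hR_h(z_h)$. The suboptimality of $\hat\pi$ is $\max_\pi\mathrm{val}(\pi,r)-\mathrm{val}(\hat\pi,r)$.

**General Function Approximation:** The agent knows classes $\mathcal F_h$ of bounded functions on $\mathcal S\times\mathcal A$, with $N=\max_h|\mathcal F_h|$. It also knows a number $\kappa\in(0,1]$.

**Assumption 3.1 (Completeness).** For every $h$ and measurable $V:\mathcal S\to[0,H]$, some $f\in\mathcal F_h$ satisfies $\|f-\mathcal T_hV\|_\infty\le\epsilon$, where $\epsilon\le10^{-4}\kappa^2/H$.

This is the first-moment part of the completeness assumption of Di et al. (2024). We do not use its second-moment part.

**Data Coverage:** We express (1) as a finite list of constraints.

**Definition 3.2.** Let $\mathcal G_t=\{(f-f')/\|f-f'\|_\infty: f\ne f'\in\mathcal F_t\}$. A *test* is a pair $(t,g)$ with $g\in\mathcal G_t$. Let $\mathcal I_h$ be the set of tests with $t\le h$, so that $|\mathcal I_h|\le HN^2$. The *coverage* of a policy is

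$$\mathrm{cov}(\pi)=\min_{(t,g)\in\mathcal I_H}\mathbb E_\pi\, g(z_t)^2 .$$

**Assumption 3.3 (Existence of a covering policy).** Some policy $\mu$, unknown to the agent, has $\mathrm{cov}(\mu)\ge\kappa$.

The agent starts with no data. It runs episodes with policies of its choice and then outputs a policy.

## 4 Algorithm

For a failure probability $\delta$, set

$$J=\lceil\log_2(100H/\kappa)\rceil,\qquad \ell=\lceil C\log(2H|\mathcal A|/\kappa)\rceil,\qquad \iota=CJ\ell\log(2HN/\delta),$$

$$L=1+\log H,\qquad n=\lceil C\iota L^2/\kappa^3\rceil,\qquad T=\lceil100\kappa^{-1}\log(8H^2N^2/\delta)\rceil .$$

**Algorithm 1 (Learning a covering policy).** For rounds $h=1,\dots,H$:

1. Set $c_i=0$ for every $i\in\mathcal I_h$.
2. For $k=1,\dots,T$:
   - Let $w$ be the distribution on $\mathcal I_h$ with $w_i\propto e^{-c_i/10}$.
   - Draw a rounded reward $\tilde R$ from $w$ (Section 4.1), and compute a policy $\pi^k$ for it (Section 4.2).
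   - Run $\pi^k$ for one episode, and add $g(z_t)^2$ to $c_{(t,g)}$ for every $(t,g)\in\mathcal I_h$.
3. Let $\mu_h$ be the uniform mixture of $\pi^1,\dots,\pi^T$. Collect a batch $\mathcal D_h$ of $n$ episodes with $\mu_h$.

Output $\mu_H$.

### 4.1 Rounded Rewards

For a test $i=(t',g)$, put $u_i(t,z)=g(z)^2\mathbf 1\{t=t'\}$. The weights define the reward $R_t(z)=\sum_iw_iu_i(t,z)$, which satisfies

$$\sum_t\|R_t\|_\infty\le1,\qquad \mathrm{val}(\mu,R)\ge\kappa. \tag{2}$$

This reward depends on the data and ranges over a simplex of very high dimension. We therefore plan with a simpler one. Draw $2^J\ell$ independent tests $i_1,i_2,\dots$ from $w$, and define

$$\tau_t(z)=\min\Big\{p\le2^J\ell:\ \sum_{j\le p}u_{i_j}(t,z)\ge\ell\Big\},\qquad \tilde R_t(z)=\frac{\ell}{\tau_t(z)}\in[0,1],$$

with $\min\emptyset=\infty$. This is the stopping-rule estimator of Dagum et al. (2000), used as a multiscale form of Maurey's sparsification (Pisier, 1981). Its large values depend on only a few of the sampled tests.

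### 4.2 Value Iteration on Pooled Batches

In round $h$, for $t<h$, pool the $(h-t)n$ stage-$t$ transitions $(z_k,r_k,s_k')$ of $\mathcal D_t,\dots,\mathcal D_{h-1}$. Let

$$\hat{\mathcal T}_tV\in\arg\min_{f\in\mathcal F_t}\sum_k\big(f(z_k)-r_k-V(s'_k)\big)^2 .$$

Start from $\hat V_{h+1}=0$ and $Q_h=0$, and compute backwards

$$Q_t=\big[\hat{\mathcal T}_t\hat V_{t+1}-\hat{\mathcal T}_t0\big]_{[0,1]}\quad(t<h),\qquad \hat V_t=\min\Big\{1,\max_a(\tilde R_t+Q_t)(\cdot,a)\Big\}\quad(t\le h).$$

Subtracting $\hat{\mathcal T}_t0$ removes the environment's own reward. The returned policy is greedy for $\tilde R_t+Q_t$ at stages $t\le h$, and plays a fixed action afterwards.

## 5 Main Results

**Theorem 5.1.** Under Assumptions 3.1 and 3.3, Algorithm 1 uses

$$H(T+n)=\tilde O\Big(\frac{H\log N\,\log|\mathcal A|}{\kappa^3}\Big)$$

episodes, and $\mathrm{cov}(\mu_H)\ge\kappa/2$ with probability at least $1-\delta$. A variant achieves the same guarantee with $\tilde O(H^2\log^2N/\kappa^4)$ episodes, whatever the size of $\mathcal A$.

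Episodes drawn from $\mu_H$ satisfy (1) with constant $\kappa/2$, so they can be passed to the algorithm of Di et al. (2024). Plain value iteration already gives the following.

**Corollary 5.2.** Let $\alpha\in(0,1]$ and let Assumption 3.1 hold. Given a policy of coverage at least $\kappa/2$, an agent can reach suboptimality $\alpha H+40H\epsilon/\kappa$ with probability $1-\delta$ using $O(H\log(2HN/\delta)/(\alpha\kappa)^2)$ episodes. Under Assumption 3.3, with no policy given, it can do so using

$$\tilde O\Big(\frac{H\log N\,\log|\mathcal A|}{\kappa^3}+\frac{H\log N}{\alpha^2\kappa^2}\Big)\ \text{episodes.}$$

**Theorem 5.3.** Let $\kappa\le1/400$, let $k\ge2$ be an integer, and let $H\ge C\log(k/\kappa)$. There are classes with $\log N=\Theta(k\log(Hk/\kappa))$ and a family of MDPs with $|\mathcal A|=(Hk/\kappa)^{O(1)}$, all satisfying Assumptions 3.1 and 3.3, with the following property.

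For every agent that uses at most $cH\log N/\kappa^3$ episodes, there is an MDP in the family on which, with probability at least $0.9$, its output has coverage at most $\kappa^{10}$ and suboptimality at least $H/5$.

Thus $\tilde\Theta(H\log N/\kappa^3)$ is the minimax cost of finding a policy of coverage $\kappa/2$. It is also the minimax cost of reaching suboptimality $\alpha H$ for every $\alpha\in[\sqrt\kappa,1/10]$.

**Remark 5.4.** The MDPs in Appendix C satisfy our assumptions for arbitrarily large field size $q$. Their action sets and coverability coefficients have size at least $q$. So does the eluder dimension, because at one state the class contains zero and functions that single out each of $q$ actions. Theorem 5.1 is polylogarithmic in $q$.

**Remark 5.5.** Suppose every $\mathcal T_hV$ is an $s_0$-sparse linear function, with polynomially bounded coefficients, of known features $\phi\in[-1,1]^d$. Suppose also that some policy has $\mathbb E[\phi(z_h)\phi(z_h)^\top]\succeq\lambda_0I$ at every stage. Then (1) holds with $\kappa=\lambda_0/(2s_0)$, by Cauchy–Schwarz. After discretizing the coefficients, our bounds are polylogarithmic in both $d$ and $|\mathcal A|$. The lower bound of Hao et al. (2021) assumes good conditioning only for the covariance *averaged over stages*. Requiring it at each stage removes the obstruction.

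Assumption 3.1 cannot be weakened to ordinary Bellman completeness, which requires closure only for $V=\max_af(\cdot,a)$ with $f\in\mathcal F_{h+1}$.

**Proposition 5.6.** For every power of two $N\ge4$, there is a family with $H=2$, $|\mathcal A|=N$, $\kappa=1/2$ and exact ordinary Bellman completeness, on which fewer than $N/4$ episodes leave worst-case expected suboptimality at least $1/2$.

## 6 Key Techniques

### 6.1 Layered Concentration

Uniform coverage converts a bound on the regression noise into a supremum-norm error that is *linear* in that bound.

**Lemma 6.1.** Let $V:\mathcal S\to[0,H]$ and $\omega\ge0$. Suppose $K$ transitions at stage $t$ satisfy, for all $g\in\mathcal G_t$,

$$\frac1K\sum_kg(z_k)^2\ge\frac\kappa8,\qquad \frac1K\sum_kg(z_k)\big(V(s_k')-\mathbb P_tV(z_k)\big)\le\omega .$$

Then least squares on them gives $\|\hat{\mathcal T}_tV-\mathcal T_tV\|_\infty\le(16\omega+17\epsilon)/\kappa$.

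The batches are reused for all rewards, so the noise must be controlled uniformly. A direct union bound over the rounded rewards would lose a factor of order $H/\kappa$. Instead we write

$$\hat V_t=U_t+\Delta_t,\qquad U_t=\max_aQ_t(\cdot,a),\qquad\Delta_t\ge0,$$

in the spirit of the reference-advantage decomposition (Xiong et al., 2023; Di et al., 2024). We then split $\Delta_t$ into nonnegative layers. For each layer, its range times the logarithm of its number of possibilities is $O(\ell\log(HN))$.

Put $\lambda=\kappa/(11200L)$. In round $h$, for $t<h$, define

$$v_t=\frac1{h-t}\sum_{j=t}^{h-1}\mathbb E_{\mu_j}\Big[2\,\mathrm{Var}_t\hat V_{t+1}(z_t)+3\Delta_{t+1}(s_{t+1})\Big].$$

Here and below, $\mathbb E_\pi$ averages over a new episode with all the functions held fixed.

**Lemma 6.2.** With probability at least $1-\delta/4$, for all $t<h\le H$, all $g\in\mathcal G_t$ and every possible sequence of sampled tests, the pooled transitions satisfy

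$$\frac1{(h-t)n}\sum_kg(z_k)\big(\hat V_{t+1}(s'_k)-\mathbb P_t\hat V_{t+1}(z_k)\big)\le\lambda v_t+\frac{\iota}{\lambda(h-t)n}. \tag{3}$$

### 6.2 Error Accumulation over Stages

Call round $h$ *prepared* if two conditions hold:

- Inequality (3) holds for this $h$, for all $t$, $g$ and sequences of tests.
- In every batch $\mathcal D_j$ with $j<h$, the empirical mean of $g(z_t)^2$ is at least $\kappa/8$ for all $(t,g)\in\mathcal I_j$.

This event is determined before the round begins. Define

$$\gamma_t=\|Q_t-\mathbb P_t\hat V_{t+1}\|_\infty,\qquad\gamma=\sum_{t\le h}\gamma_t,\qquad\hat v=\mathbb E\hat V_1(s_1).$$

**Lemma 6.3.** In a prepared round, $\gamma\le(\hat v+\kappa)/50$ for every sequence of sampled tests.

Two facts keep the batch size polylogarithmic in $H$. The variances along an episode sum to $O(\hat v+\gamma)$, by a total-variance argument of the kind used by Azar et al. (2017). Also, stage $t$ has received $h-t$ batches, so the remaining errors form a harmonic sum.

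**Lemma 6.4.** In a prepared round, for every $w$, the planner's policy $\pi$ satisfies $\mathbb E\,\mathrm{val}(\pi,R)\ge0.8\kappa$, where the expectation is over the sampled tests.

Multiplicative weights then yields Theorem 5.1.

### 6.3 A Chain of Weak Signals

In the lower bound, each stage has a secret that is needed to enter an informative state at the next stage. That state is reached with probability $O(\kappa)$, and each visit reveals $O(\kappa^2)$ nats about the current secret. One secret therefore costs about $\log N/\kappa^3$ episodes. Beyond the last secret learned, the probability of reaching the informative state decays geometrically, so these costs add over stages.

## 7 Conclusion and Future Work

The behavior policy assumed by Di et al. (2024) can be learned whenever it exists, at a minimax cost of $\tilde\Theta(H\log N/\kappa^3)$ episodes. The result is statistical: Algorithm 1 stores a weight for every test, and we do not claim oracle efficiency. We also do not know whether the factor $\log|\mathcal A|$ can be removed without worsening the other factors.

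## References

- Agarwal, Jin and Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Agarwal, Kakade, Krishnamurthy and Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Al-Marjani, Tirinzoni and Kaufmann (2023). Active coverage for PAC reinforcement learning. *COLT*.
- Amortila, Foster and Krishnamurthy (2024). Scalable online exploration via coverability. *ICML*.
- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Dagum, Karp, Luby and Ross (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*
- Di, Zhao, He and Gu (2024). Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. *ICLR*.
- Freund and Schapire (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.*
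- Golowich, Moitra and Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
- Hao, Lattimore, Szepesvári and Wang (2021). Online sparse reinforcement learning. *AISTATS*.
- Liu, Viano and Cevher (2023). What can online reinforcement learning with function approximation benefit from general coverage conditions? *ICML*.
- Pacchiano, Lee and Brunskill (2023). Experiment planning with function approximation. *NeurIPS*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Wagenmaker, Chen, Simchowitz, Du and Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*.
- Wagenmaker and Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*.
- Wang, Salakhutdinov and Yang (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*.
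- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xiong, Zhong, Shi, Shen, Wang and Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*.

## A Proof of the Lemmas in Section 6

### A.1 Proof of Lemma 6.1

Choose $f\in\mathcal F_t$ within $\epsilon$ of $\mathcal T_tV$. If $\hat{\mathcal T}_tV=f$, we are done. Otherwise $\hat{\mathcal T}_tV-f=\beta g$ with $g\in\mathcal G_t$ and $\beta>0$. Comparing the squared losses of $\hat{\mathcal T}_tV$ and $f$ gives

$$\frac{\beta^2\kappa}8\le\frac{\beta^2}K\sum_kg(z_k)^2\le\frac{2\beta}K\sum_kg(z_k)\big(r_k+V(s_k')-f(z_k)\big)\le2\beta(\omega+\epsilon).$$

Hence the error is at most $\beta+\epsilon\le(16\omega+17\epsilon)/\kappa$. ∎

### A.2 Proof of Lemma 6.2

Fix $t<h$, and drop the subscript $t+1$ from $\hat V,U,\Delta,Q,\tilde R,\tau$. Put $V^{(-1)}=U$, and for $0\le j\le J$ put

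$$V^{(j)}=\min\Big\{1,\max_a\big(\tilde R\,\mathbf 1\{\tau\le2^j\ell\}+Q\big)(\cdot,a)\Big\},\qquad\Delta^{(j)}=V^{(j)}-V^{(j-1)}.$$

Then $\Delta=\sum_j\Delta^{(j)}$. Every reward first included at level $j$ is at most $2^{1-j}$, so $0\le\Delta^{(j)}\le2^{1-j}$.

The function $U$ is determined by two elements of $\mathcal F_{t+1}$. The function $\Delta^{(j)}$ is determined by those two elements and the first $2^j\ell$ sampled tests. They therefore lie in families, fixed before any data are seen, of sizes at most $N^2$ and $N^2(HN^2)^{2^j\ell}$.

For a fixed $W:\mathcal S\to[0,b]$ and a fixed $g$, let $\xi_k(W)=g(z_k)(W(s_k')-\mathbb P_tW(z_k))$. These variables are martingale differences bounded by $b$. If transition $k$ belongs to batch $j(k)$, its conditional second moment given all earlier episodes is at most $\mathbb E_{\mu_{j(k)}}\mathrm{Var}_tW(z_t)$. Moreover, $\mathrm{Var}_tW\le b\,\mathbb P_tW$.

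Apply Lemma E.1, and take a union bound over $t$, $h$, $g$, the $J+2$ families and their members. Put $\iota_0=\log(4(J+2)H^2N^4/\delta)$. With probability at least $1-\delta/4$,

$$\sum_k\xi_k(U)\le\lambda\sum_k\mathbb E_{\mu_{j(k)}}\mathrm{Var}_tU(z_t)+\frac{\iota_0}\lambda,$$

$$\sum_k\xi_k(\Delta^{(j)})\le\lambda\sum_k\mathbb E_{\mu_{j(k)}}\Delta^{(j)}(s_{t+1})+\frac{2^{1-j}}\lambda\big(\iota_0+2^j\ell\log(HN^2)\big).$$

Add these inequalities. The coefficients of $1/\lambda$ sum to at most $5\iota_0+2(J+1)\ell\log(HN^2)\le\iota$. Since $0\le\Delta\le1$, we also have $\mathrm{Var}_tU\le2\mathrm{Var}_t\hat V+2\mathbb P_t\Delta$. This gives (3). ∎

### A.3 Proof of Lemma 6.3

For every $(s,a)$ and $t\le h$,

$$\mathbb P_t\hat V_{t+1}(s,a)\le Q_t(s,a)+\gamma_t\le\hat V_t(s)-\Delta_t(s)+\gamma_t .$$

Telescoping along any policy $\pi$ gives $\mathbb E_\pi\sum_{t\le h}\Delta_t(s_t)\le\hat v+\gamma$.

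The function $\varphi(x)=x-x^2/2$ is increasing and $1$-Lipschitz on $[0,1]$. Therefore

$$\mathbb P_t\varphi(\hat V_{t+1})=\varphi(\mathbb P_t\hat V_{t+1})-\tfrac12\mathrm{Var}_t\hat V_{t+1}\le\varphi(\hat V_t)+\gamma_t-\tfrac12\mathrm{Var}_t\hat V_{t+1}.$$

Telescoping again,

$$\mathbb E_\pi\sum_{t\le h}\mathrm{Var}_t\hat V_{t+1}(z_t)\le2(\hat v+\gamma). \tag{4}$$

In $\sum_tv_t$, policy $\mu_j$ occurs only for $t\le j$, with coefficient $1/(h-t)\le1/(h-j)$. Hence

$$\sum_{t<h}v_t\le\sum_{j<h}\frac{7(\hat v+\gamma)}{h-j}\le7L(\hat v+\gamma).$$

Apply Lemma 6.1 to $\hat V_{t+1}$ using (3), and to the zero function with $\omega=0$. Truncation to $[0,1]$ does not increase the error, and $\gamma_h=0$. Summing over $t<h$ yields

$$\gamma\le\frac{112\lambda L}\kappa(\hat v+\gamma)+\frac{16\iota L}{\kappa\lambda n}+\frac{34H\epsilon}\kappa\le\frac{\hat v+\gamma}{100}+\frac\kappa{200}+\frac\kappa{200}.$$

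Rearranging proves the lemma. ∎

### A.4 Proof of Lemma 6.4

**Step 1: rounding is accurate at each point.** Fix $(t,z)$, and abbreviate $R=R_t(z)$ and $\tilde R=\tilde R_t(z)$. We claim that, except with probability $2e^{-c\ell}$,

$$R/1.05-2^{-J}\le\tilde R\le1.05R. \tag{5}$$

This is clear if $R=0$. Otherwise let $S_p=\sum_{j\le p}u_{i_j}(t,z)$.

If the upper bound fails, then $S_p\ge\ell$ for $p=\min\{2^J\ell,\lfloor\ell/(1.05R)\rfloor\}$. Since $\mathbb ES_p\le\ell/1.05$, the multiplicative Chernoff bound gives probability at most $e^{-c\ell}$.

For the lower bound, take $p=\lceil1.04\ell/R\rceil$, which is at most $1.05\ell/R$ because $\ell\ge100$. If $p>2^J\ell$, the left side of (5) is negative. Otherwise $S_p\ge\ell$ except with probability $e^{-c\ell}$, and then $\tilde R\ge\ell/p\ge R/1.05$.

**Step 2: no policy can exploit the exceptions.** For any measurable $E\subseteq\mathcal S$, the function $\mathbb P_{t-1}\mathbf 1_E=\mathcal T_{t-1}\mathbf 1_E-\mathcal T_{t-1}0$ is within $2\epsilon$ of a difference of two elements of $\mathcal F_{t-1}$. Its mean square under $\mu$ is at most $\Pr_\mu(s_t\in E)$. Condition (1) therefore bounds its supremum, and every policy $\pi'$ satisfies

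$$\Pr_{\pi'}(s_t\in E)\le\kappa^{-1/2}\Big(\sqrt{\Pr_\mu(s_t\in E)}+4\epsilon\Big). \tag{6}$$

This also holds for $t=1$, where all policies have the same state distribution.

Let $E_t$ be the set of states at which (5) fails for some action. Let $b$ be the sum over $t\le h$ of the right side of (6) with $E=E_t$. By Step 1, Fubini's theorem and Jensen's inequality,

$$\mathbb Eb\le H\kappa^{-1/2}\Big(\sqrt{2|\mathcal A|e^{-c\ell}}+4\epsilon\Big)\le\kappa/100 .$$

From (2), (5) and (6),

$$\mathrm{val}(\mu,\min\{R,\tilde R\})\ge0.94\kappa-b,\qquad \mathrm{val}(\pi,\tilde R)\le1.05\,\mathrm{val}(\pi,R)+b. \tag{7}$$

**Step 3: planning.** By (2), the optimal value functions $V_t^*$ for the reward $\min\{R,\tilde R\}$ are at most $1$. Backward induction therefore gives $\hat V_t\ge V_t^*-\sum_{t'\ge t}\gamma_{t'}$, so $\hat v\ge0.94\kappa-b-\gamma$. By Lemma 6.3, $1.02\hat v\ge0.92\kappa-b$.

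At the greedy action, $\hat V_t\le\tilde R_t+\mathbb P_t\hat V_{t+1}+\gamma_t$. Hence

$$\mathrm{val}(\pi,\tilde R)\ge\hat v-\gamma\ge0.98\hat v-0.02\kappa\ge0.86\kappa-b .$$

By (7), $\mathbb E\,\mathrm{val}(\pi,R)\ge(0.86\kappa-2\mathbb Eb)/1.05\ge0.8\kappa$. ∎

## B Proof of Theorem 5.1 and Corollary 5.2

### B.1 Proof of Theorem 5.1

Condition on the history before a prepared round $h$. Put $\eta=1/10$ and $\iota_1=\log(8H^2N^2/\delta)$, and consider the potential $\Phi=\sum_ie^{-\eta c_i}$.

For $u\in[0,1]$ we have $e^{-\eta u}\le1-(1-e^{-\eta})u$. By Lemma 6.4, each iteration thus multiplies $\Phi$, in conditional expectation, by at most $1-0.8(1-e^{-\eta})\kappa$. By Markov's inequality, with probability at least $1-\delta/(8H)$ the final counts satisfy

$$\eta c_i\ge0.8(1-e^{-\eta})\kappa T-\iota_1\qquad\text{for all }i\in\mathcal I_h .$$

Next apply Lemma E.2 to each count, conditioning in iteration $k$ on the past and on $\pi^k$. With probability at least $1-\delta/(8H)$,

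$$\eta c_{(t,g)}\le(e^\eta-1)\,T\,\mathbb E_{\mu_h}g(z_t)^2+\iota_1\qquad\text{for all }(t,g)\in\mathcal I_h .$$

Together these give, for all $(t,g)\in\mathcal I_h$,

$$\mathbb E_{\mu_h}g(z_t)^2\ge0.8e^{-\eta}\kappa-20\iota_1/T\ge\kappa/2 .$$

Given this, Lemma E.2 with parameter $-1$ shows that all the corresponding empirical means in $\mathcal D_h$ are at least $\kappa/4-\iota_1/n\ge\kappa/8$, except with probability $\delta/(8H)$.

Round 1 is trivially prepared. By induction and Lemma 6.2, every round is prepared and $\mathrm{cov}(\mu_H)\ge\kappa/2$, except with probability $\delta/4+3\delta/8<\delta$.

**The variant.** Take $\tilde R=R$, and redefine $\iota=C\log(2HNT/\delta)$ in the formula for $n$. In each iteration of a round $h\ge2$, collect $Hn$ fresh episodes with $\mu_{h-1}$ and run all regressions on them.

Given $R$, each $\hat V_{t+1}$ has at most $N^2$ possibilities. Lemmas E.1 and E.2 then give the hypotheses of Lemma 6.1 with

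$$\omega=\lambda\,\mathbb E_{\mu_{h-1}}\mathrm{Var}_t\hat V_{t+1}(z_t)+\frac{\iota}{\lambda Hn}$$

at all stages $t<h$, with conditional probability at least $0.99$. On that event, (4) gives $\gamma\le(\hat v+\kappa)/50$ as in Appendix A.3. Step 3 of Appendix A.4, with $b=0$, then gives $\mathrm{val}(\pi,R)\ge0.86\kappa$.

The conditional expected value is therefore again at least $0.8\kappa$, and the potential argument applies unchanged. The total number of episodes is $O(H^2Tn)=\tilde O(H^2\log^2N/\kappa^4)$. ∎

### B.2 Proof of Corollary 5.2

Collect $K$ episodes with the given policy. Using these for the regressions, compute $\hat V_t=[\max_a\hat{\mathcal T}_t\hat V_{t+1}(\cdot,a)]_{[0,H]}$ from $\hat V_{H+1}=0$, and output the greedy policy. Put

$$\gamma_t=H^{-1}\|\hat{\mathcal T}_t\hat V_{t+1}-\mathcal T_t\hat V_{t+1}\|_\infty,\qquad\gamma=\sum_t\gamma_t .$$

Rewards are nonnegative, so $\mathbb P_t\hat V_{t+1}\le\hat V_t+H\gamma_t$. The proof of (4) thus bounds the total variance of the functions $\hat V_t/H$ by $2(1+\gamma)$.

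Each $\hat V_t$ has at most $N$ possibilities. Put $\lambda'=\alpha\kappa/256$ and $\iota'=C\log(2HN/\delta)$, and take $K=\lceil2^{15}H\iota'/(\alpha\kappa)^2\rceil$. By Lemmas E.1, E.2 and 6.1, with probability at least $1-\delta$,

$$\gamma\le\frac{16}\kappa\Big(2\lambda'(1+\gamma)+\frac{H\iota'}{\lambda'K}\Big)+\frac{17\epsilon}\kappa\le\frac\alpha8(2+\gamma)+\frac{17\epsilon}\kappa .$$

Hence $\gamma\le\alpha/2+20\epsilon/\kappa$. The two backward inductions in Step 3 of Appendix A.4 bound the suboptimality by $2H\gamma$. The second claim follows by running Algorithm 1 first. ∎

## C Proof of Theorem 5.3

### C.1 Construction

Put $\rho=200\kappa\le1/2$ and $G=\lfloor H/2\rfloor$. Let $q$ be the least power of two with $q\ge(Hk/\kappa)^{60}$. Take

$$\mathcal S=\mathbb F_q\cup\{\star\},\qquad\mathcal A=\mathbb F_q\times\mathbb F_q\times\{\pm1\}.$$

The states in $\mathbb F_q$ are called *ordinary*. Each stage $h\le G$ has a secret $\theta_h$, a polynomial over $\mathbb F_q$ of degree less than $k$.

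An action $(y,b,\sigma)$ is *$\theta$-correct* at an ordinary state $x$ if $b=\theta(x)$ and $\sigma=1$. Define

$$\chi_\theta(y,b,\sigma)=\sigma(-1)^{\langle b,\theta(y)\rangle},$$

where the inner product is taken in binary coordinates. Under a uniform action, $\mathbb E\chi_\theta=0$. For $\theta\ne\theta'$, we have $\mathbb E\chi_\theta\chi_{\theta'}=\Pr_y(\theta(y)=\theta'(y))\in[0,1/2]$.

Put $\rho_h=\rho$ for $h<G$, and $\rho_G=1$. At a stage $h\le G$ with secret $\theta$, the next state is $\star$ with probability

$$p_{h,\theta}(x,a)=\rho_h\mathbf 1\{a\text{ is }\theta\text{-correct at }x\},\qquad p_{h,\theta}(\star,a)=\frac{1+\rho_h\chi_\theta(a)}4 .$$

For $h>G$, this probability is $p_{h,\theta}(s,a)=\mathbf 1\{s=\star\}$. The initial state is $\star$ with probability $\rho$. In all cases, the remaining probability is spread uniformly over the ordinary states. The reward is $r_h=\mathbf 1\{h>G,\ s=\star\}$.

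From every state at stage $G$, some action reaches $\star$ with probability at least $1/2$. The optimal value is therefore at least $H/4$.

Let $\mathcal F_h$ consist of $\mathbf 1\{s=\star\}$ and all functions $r_h+(1-p_{h,\theta})v_0+p_{h,\theta}v_1$. Here $\theta$ ranges over all secrets, and $v_0,v_1$ range over the multiples of $1/q$ in $[0,H]$. Assumption 3.1 holds with $\epsilon=1/q$, and $q^k\le N\le q^{k+3}$.

**A covering policy.** At $\star$, let $\mu$ act uniformly. At an ordinary state, let it play an action with $\sigma=-1$ with probability $1/2$, and otherwise a correct action (any action if $h>G$). At every stage, $\Pr_\mu(s_h=\star)\in[\rho/2,1/2]$.

Any difference $f-f'$ in $\mathcal F_h$ can be written, for some $\theta\ne\theta'$, as

$$\alpha+\beta\mathbf 1\{\theta\text{-correct}\}-\beta'\mathbf 1\{\theta'\text{-correct}\}\ \text{ at ordinary states},\qquad\alpha'+\frac{\beta\chi_\theta-\beta'\chi_{\theta'}}4\ \text{ at }\star .$$

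If only one secret occurs, take $\beta'=0$. Consequently,

$$\mathbb E_\mu(f-f')^2\ge\frac{\alpha^2}4+\frac\rho2\Big(\alpha'^2+\frac{\beta^2+\beta'^2}{32}\Big)\ge\frac\rho{192}\|f-f'\|_\infty^2 .$$

So Assumption 3.3 holds.

### C.2 Secrets Cannot Be Used Early

Draw the secrets independently and uniformly. Put $m=\lceil k\log q/\rho^2\rceil$, and suppose the agent runs $K\le Hm/(1000\rho)$ training episodes. This covers the budget in the theorem. Append an episode $K+1$ that runs its output $\hat\pi$.

Call a correct action at a stage $h<G$ *early* if $\star$ has previously been visited at stage $h$ fewer than $m$ times. At stage $G$, call it early if $\star$ has never been visited at stage $G$.

**Lemma C.1.** The probability of any early correct action in the $K+1$ episodes is at most $H(K+1)k/\sqrt q$.

*Proof.* Fix the agent's randomness, a stage $h\le G$, an episode, and all secrets except $\theta=\theta_h$. We bound the probability that the first correct action at stage $h$ occurs in this episode and is early.

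Let $\mathcal H$ be the history just before the stage-$h$ state of this episode is drawn. It determines the second coordinate $b(x)$ of the action that the agent would take at each ordinary state $x$. Put $X=|\{x:b(x)=\theta(x)\}|$. Given $\mathcal H$ and $\theta$, the action is correct with probability at most $X/q$.

Consider a reference MDP in which, at stage $h$, ordinary states never lead to $\star$, and $\star$ leads to itself with probability $1/4$. Let $\mathbb E_0$ average over $\mathcal H$ in this MDP and over an independent uniform $\theta$.

For $h<G$, let $\Lambda$ be the product of the true-to-reference likelihood ratios of the transitions out of $\star$ at stage $h$ in $\mathcal H$, using at most the first $m-1$ of them. For $h=G$, let $\Lambda=1$. Each factor has conditional mean $1$ and conditional second moment $1+\rho^2/3$. Hence

$$\mathbb E_0\Lambda=1,\qquad\mathbb E_0\Lambda^2\le(1+\rho^2/3)^{m-1}\le q^{k/3}.$$

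On histories that contain no correct action at stage $h$, and after which a correct action would be early, $\Lambda$ is the likelihood ratio of the whole history. The probability in question is thus at most $\mathbb E_0[\Lambda X]/q$.

The values $\theta(x)$ are uniform and $k$-wise independent. Expanding $X^k$ and grouping tuples by their pattern of equalities bounds $\mathbb E_0X^k$ by the number of partitions of a $k$-element set, which is at most $k^k$. Hölder's inequality and interpolation between $L^1$ and $L^2$ give

$$\mathbb E_0[\Lambda X]\le\|\Lambda\|_{k/(k-1)}\|X\|_k\le(\mathbb E_0\Lambda^2)^{1/k}\,k\le kq^{1/3}.$$

Divide by $q$ and sum over stages and episodes. ∎

Let $\mathcal B$ be the event that, in the $K+1$ episodes, either an early correct action occurs or some episode stays at $\star$ throughout stages $\lfloor H/4\rfloor+1,\dots,G$. Before stage $G$, the probability of staying at $\star$ for one step is at most $1/2$. Also $K+1\le Hk\kappa^{-3}\log q$ and $\log q\le4q^{1/4}$. For $H\ge C\log(k/\kappa)$, it follows that

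$$\Pr(\mathcal B)\le H(K+1)k/\sqrt q+(K+1)2^{2-H/4}\le5\kappa^{12}\le\kappa^{11}. \tag{8}$$

### C.3 The Costs Add over Stages

Let $\mathcal E$ be the event that, during training, $\star$ is visited fewer than $m$ times at each stage $h$ with $H/4<h<G$.

**Lemma C.2.** $\Pr(\mathcal E)\ge0.98-\kappa^{11}$.

*Proof.* At any moment, let the *frontier* be the largest stage $h<G$ at which a transition from an ordinary state to $\star$ has occurred, or $0$ if there is none. Let $Z$ count the training visits to $\star$ at stages that are below $G$ and above the current frontier.

Every counted visit belongs to a run of consecutive visits of one of two kinds.

- The run starts at stage $F+1$, where $F$ is the frontier at the start of the episode. Every policy satisfies $\Pr(s_{h+1}=\star)\le\frac12\Pr(s_h=\star)+\rho$ for $h<G$, so such a run occurs with probability at most $2\rho$ per episode.
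- The run starts just after a transition that raises the frontier. This happens at most $H$ times in total.

Each run has conditional expected length at most $2$ within the stages below $G$. Since $m\ge2000$,

$$\mathbb EZ\le4\rho K+2H\le mH/200,\qquad\text{so}\qquad\Pr(Z>mH/4)\le0.02 .$$

Now suppose that neither $\mathcal B$ nor $\mathcal E$ occurs. Then some stage $h^*\in(H/4,G)$ receives $m$ visits to $\star$. Fix $t\le h^*$, and consider the first time that any stage in $[t,G)$ receives its $m$-th visit.

Until then, every correct action at a stage in $[t,G)$ would have been early. So no transition from an ordinary state to $\star$ has occurred at those stages, and the frontier has stayed below $t$. Each of the $m$ episodes in question was therefore at $\star$ at stage $t$, and that visit was counted.

Summing over $t\le h^*$ gives $Z\ge mh^*>mH/4$. The lemma follows from (8). ∎

### C.4 Completing the Proof

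On $\mathcal E\setminus\mathcal B$, none of the $K+1$ episodes plays a correct action at a stage in $(H/4,G)$. None stays at $\star$ from stage $\lfloor H/4\rfloor+1$ to stage $G$ either. So none is at $\star$ at stage $G$. Any correct action at stage $G$ would then be early, so none is at $\star$ at stage $G+1$.

The event $\mathcal E$ depends only on training. Applying the above to episode $K+1$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\Pr\nolimits_{\hat\pi}(s_G=\star)+\Pr\nolimits_{\hat\pi}(s_{G+1}=\star)\big)\Big]\le2\kappa^{11}.$$

By Markov's inequality and Lemma C.2, both probabilities are at most $\kappa^{10}$ with probability at least $0.98-\kappa^{11}-2\kappa\ge0.9$.

On this event, the test $(G,\mathbf 1\{s=\star\})$ shows that $\mathrm{cov}(\hat\pi)\le\kappa^{10}$. The suboptimality is at least $H/4-\kappa^{10}H\ge H/5$. The probability bound holds on average over the secrets, so it holds for some choice of them. ∎

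## D Proof of Proposition 5.6

We hide an informative state, as Hao et al. (2021) do. Let $\mathcal A=\mathbb F_2^{\log_2N}$ and $\mathcal S=\{o,\star\}$, with initial state $o$. Draw secrets $\theta_1,\theta_2\in\mathcal A$ independently and uniformly.

At stage 1 the reward is zero, action $\theta_1$ leads to $\star$, and every other action leads to $o$. At stage 2,

$$r_2(o,a)=\mathbf 1\{a=\theta_2\},\qquad r_2(\star,a)=\mathbf 1\{\langle a,\theta_2\rangle=0\}.$$

Let $\mathcal F_2$ consist of these $N$ reward functions. Each has maximum $1$ at both states, so $\mathcal F_1=\{1\}$ gives ordinary Bellman completeness. Playing $\theta_1$ and then a uniform action has coverage $1/2$.

Until it plays a secret at the corresponding stage, the agent sees only the state $o$ and zero rewards. Over $K$ training episodes and one evaluation episode, it plays one with probability at most $2(K+1)/N\le1/2$. Its expected return is thus at most $1/2$, while the optimal value is $1$. ∎

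## E Auxiliary Lemmas

Both lemmas are standard. We write $\mathbb E_k$ for expectation conditional on the past before step $k$.

**Lemma E.1 (Freedman-type inequality).** Let $\xi_1,\dots,\xi_K$ be martingale differences with $|\xi_k|\le b$, and fix $\lambda\in(0,1]$. With probability at least $1-\delta$,

$$\sum_k\xi_k\le\frac\lambda b\sum_k\mathbb E_k\xi_k^2+\frac b\lambda\log\frac1\delta .$$

**Lemma E.2 (Chernoff-type inequality).** Let $Y_1,\dots,Y_K\in[0,1]$ be adapted, and fix $\eta\in\mathbb R$. With probability at least $1-\delta$,

$$\eta\sum_kY_k\le(e^\eta-1)\sum_k\mathbb E_kY_k+\log\frac1\delta .$$

Each follows from Markov's inequality for an exponential supermartingale. The first uses $e^x\le1+x+x^2$ for $|x|\le1$. The second uses $e^{\eta y}\le1+(e^\eta-1)y$ for $y\in[0,1]$.
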